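# One Lift-and-Project Step on a Stable Set Can Be Worth Linearly Many Semidefinite Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas, Ceria, Cornuéjols and Pataki tighten relaxations of the clique polytope by a linear procedure that imposes the 0–1 condition on a whole stable set at once. We construct graphs on $n$ vertices for which one such step turns the fractional clique polytope into the clique polytope, while the semidefinite operator of Lovász and Schrijver needs $\Omega(n)$ rounds. This order is best possible. The bound persists if one first adds all stable set inequalities and all valid inequalities supported on a small constant fraction of the vertices. On the same graphs the second Lasserre relaxation is exact.

We also show that finding a deepest cut exactly is as hard as general linear programming feasibility, under nearly linear time reductions. This holds for a stable set of size two over the fractional clique polytope, and for a single variable over the relaxation by stable set inequalities.

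## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, and let $C(G)$ be its *clique polytope*, whose vertices are the incidence vectors of cliques. Two standard relaxations are

$$FC(G)=\{x\in[0,1]^V: x_i+x_j\le 1 \text{ for all distinct nonadjacent } i,j\},$$

$$QC(G)=\{x\ge 0: x(S)\le 1\text{ for all stable sets } S\}.$$

Balas, Ceria, Cornuéjols and Pataki [3] also use an intermediate relaxation $SC(G)$, given by a family of maximal stable sets covering the nonedges.

The paper [3] compares several ways of tightening these relaxations. Its Procedure 1 imposes the 0–1 condition on one variable, and its Procedure 2 on all variables of a stable set. Its Procedure 3, with single vertices as multipliers and a semidefinite constraint, is the operator $N_+$ of Lovász and Schrijver [13]. The paper closes by calling for faster cut generation, and suggests working on small subsets of vertices. We ask whether single-vertex multipliers and small subsets can replace Procedure 2, and how cheaply deepest cuts can be found.

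The number of rounds of $N_+$ needed to reach $C(G)$ from $FC(G)$ is at most $n/3$ [12]. Stephen and Tunçel [16] gave examples needing $\Omega(\sqrt n)$ rounds. Linear lower bounds follow from Schoenebeck, Trevisan and Tulsiani [15] and from Au and Tunçel [1], who later attained $n/3$ [2]. These results do not compare $N_+$ with stable set multipliers. Giandomenico, Letchford, Rossi and Smriglio [7] found experimentally that products of stable set inequalities sometimes beat semidefinite bounds.

In Section 2 we recall the procedures. In Section 3 we show that one step of Procedure 2 can be exact while $N_+$ needs $\Omega(n)$ rounds, even with all cuts of small support supplied in advance. This also separates linearly many rounds of $N_+$ from the second levels of the Sherali–Adams and Lasserre hierarchies. We know of no earlier such separation for clique polytopes. For programs encoding pebbling formulas, the communication bounds of Göös and Pitassi [8] give sublinear separations of a similar kind.

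Our proof perturbs a point on a facet, as in [16] and [1]. It moves the perturbation through a highly connected graph, an idea familiar from lower bounds for Tseitin formulas such as those of [4].

In Section 4 we turn to cut generation. For Procedure 1 over $FC(G)$, fixing $x$ leaves at most two unknowns, with coefficients $\pm1$, in each lifted inequality, so shortest path methods apply (see [13]). We show that the next two cases already encode every linear system. Related reductions are known for two-commodity flow [10, 6] and for relaxations of several NP-hard problems [14].

Both results concern exact solutions. The relative integrality gaps in Section 3 tend to zero, and Section 4 does not exclude fast heuristics.

## 2 The tightening procedures

Throughout, $H$ is the complement of $G$. We use *clique* and *stable set* for $G$, and call the same sets *independent* and *complete*, respectively, in $H$.

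### 2.1 Multiplying by a stable set inequality

Let $C(G)\subseteq K\subseteq FC(G)$ be a polytope and let $S$ be stable. Procedure 2 multiplies the inequalities of $K$ by $1-x(S)$ and by $x_i$ for $i\in S$, linearizes, and projects. By Theorem 2.6 of [3], the result is

$$R_S(K)=\operatorname{conv}\{x\in K: x_i\in\{0,1\}\text{ for } i\in S\}.$$

Procedure 1 is the case $|S|=1$. Procedure 3 uses the multipliers of several stable sets in one lifted system. For the two hierarchies below, see [11].

**Proposition 2.1** *If $H-S$ is bipartite, then each of the following equals $C(G)$:*

1. *$R_S(FC(G))$;*
2. *one round of Procedure 3 on $QC(G)$, using all stable sets of size at most two;*
3. *the second Sherali–Adams relaxation of $QC(G)$;*
4. *the second Lasserre relaxation, whose moments have degree at most four.*

**Proof:** Fixing the variables of $S$ at 0 or 1 leaves the edge inequalities of a bipartite graph with integral bounds. These define an integral polytope, which proves 1.

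It remains to see that the other relaxations imply all the products used in 1. This is immediate for 2. In 3, monomials containing an edge $ab$ of $H$ vanish, so the multiplier $(1-x_a)(1-x_b)$ acts as $1-x_a-x_b$. For 4, each product has degree two and equals its own square modulo $x_i^2=x_i$ and $x_ax_b=0$ for $ab\in E(H)$. □

### 2.2 Semidefinite constraints and cuts of small support

For convex $K\subseteq[0,1]^V$, put $\widehat K=\{\lambda(1,x):\lambda\ge0,\ x\in K\}$, with the new coordinate indexed by 0. A point $x$ lies in $N_+(K)$ if some symmetric $Y\succeq0$ satisfies

$$Ye_0=\operatorname{diag}Y=(1,x),\qquad Ye_i,\ Y(e_0-e_i)\in\widehat K\quad(i\in V).$$

This includes the first semidefinite constraint of [3]. It also implies the second one, given in their Proposition 4.3.

**Proposition 2.2** *Let $X$ be such a matrix $Y$ without row and column 0. If $Bx\le d$ is valid for $K$ and $B,d\ge0$, then $XB^TBX\preceq|d|^2X$.*

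**Proof:** Each row $B_k$ satisfies $B_kXe_i\le d_kx_i$, so $B_kXB_k^T\le d_kB_kx\le d_k^2$. Thus $X^{1/2}B^TBX^{1/2}$ is positive semidefinite with trace at most $|d|^2$, and is therefore $\preceq|d|^2I$. Multiply on both sides by $X^{1/2}$. □

For $t\ge1$, let $K_t(G)$ consist of the points of $QC(G)$ that satisfy every valid inequality for $C(G)$ with at most $t$ nonzero coefficients. Equivalently, their restriction to any set of at most $t$ vertices lies in the clique polytope of the induced subgraph. This is a polytope, and $K_1(G)=QC(G)$.

## 3 A lower bound for semidefinite tightening

### 3.1 The graphs

Let $\Gamma$ be a simple graph. We call its vertices *nodes*, and an ordered pair of adjacent nodes an *arc*.

**Construction 1**

1. *For each node $u$, take adjacent vertices $p_u,q_u$.*
2. *For each edge $\{u,v\}$, take vertices $a_{uv},a_{vu}$ and the path $p_u,a_{uv},a_{vu},p_v$.*
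3. *For each directed path $\pi$ with one or two arcs and distinct nodes, take a vertex $s_\pi$. For each arc $uv$ of $\pi$, join $s_\pi$ to $q_u$ and $a_{vu}$.*
4. *Make the set $S$ of all $s_\pi$ complete. Call the resulting graph $H(\Gamma)$ and its complement $G(\Gamma)$.*

If $\Gamma$ is bipartite, so is $H(\Gamma)-S$.

Give $s_\pi$ weight equal to the number of arcs of $\pi$, and give all other vertices weight 1. Let $c$ be this weight vector, and let $m$ be the number of nodes plus the number of edges of $\Gamma$. Then

$$cx\le m \tag{1}$$

is valid for $C(G(\Gamma))$. Indeed, the $m$ pairs $\{p_u,q_u\}$ and $\{a_{uv},a_{vu}\}$ partition $V\setminus S$, and an independent set meets each at most once. If it contains $s_\pi$, then for each arc $uv$ of $\pi$ it contains at most one of $p_u,q_u,a_{uv},a_{vu}$. These quadruples are disjoint, so the loss offsets the weight of $s_\pi$.

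**Theorem 3.1** *Let $r\ge0$ and $t\ge1$. If $\Gamma$ has treewidth at least $r+t$, then some point of $N_+^r(K_t(G(\Gamma)))$ violates (1).*

The proof occupies Sections 3.2 and 3.3.

**Corollary 3.2** *There is a constant $\gamma>0$ such that, for infinitely many $n$, some $n$-vertex graph $G$ has a stable set $S$ with the following properties. All four relaxations of Proposition 2.1 equal $C(G)$, but $N_+^r(K_t(G))\ne C(G)$ whenever $r+t\le\gamma n$.*

**Proof:** Bounded-degree expanders have treewidth linear in their number of nodes [9]. Subdividing every edge once makes them bipartite and does not decrease treewidth. For such $\Gamma$, the order of $G(\Gamma)$ is linear in that of $\Gamma$. Apply Proposition 2.1 and Theorem 3.1. □

Since $N_+$ is monotone, the lower bound also holds when starting from $FC(G)$ or $SC(G)$.

### 3.2 Tight sets

For $I\subseteq V$ write $\hat I=(1,\chi^I)$, and define the slack

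$$\sigma(y)=my_0-\sum_{i\in V}c_iy_i.$$

An independent set $I$ is *tight* if $\sigma(\hat I)=0$. Let $W(\Gamma)$ be the linear span of the vectors $\hat I$ of tight sets. In congruences modulo a subspace, a vertex name stands for its unit vector.

Every orientation $O$ of $\Gamma$ gives a tight set

$$I(O)=\{q_u: u\text{ a node}\}\cup\{a_{uv}:uv\in O\}.$$

If $u$ is a sink of $O$ and $v$ is a neighbor of $u$, the following sets are also tight:

$$
\begin{aligned}
&I(O)-q_u+p_u,\\
&I(O)-q_u-a_{vu}+s_{uv}+p_u,\\
&I(O)-q_u-a_{vu}+s_{uv}+a_{uv}.
\end{aligned}\tag{2}
$$

Finally, let $uvz$ be a path. Choose $O$ so that $u$ is a sink and $vu$ is the only arc leaving $v$. Then

$$D+p_v,\quad D+a_{vz},\qquad\text{where } D=I(O)-q_u-a_{vu}-q_v-a_{zv}+s_{uvz}+p_u, \tag{3}$$

are tight. Neither contains $a_{uv}$.

**Lemma 3.3** *If $\Gamma$ is connected and has an edge, then $W(\Gamma)=\ker\sigma$. In particular, (1) defines a facet.*

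**Proof:** Work modulo $W(\Gamma)$. The sets $I(O)$ and (2) give $q_u\equiv p_u\equiv a_{uv}$. Reversing one arc gives $a_{uv}\equiv a_{vu}$. By connectivity, all vertices outside $S$ are congruent to one unit vector $e$.

Now (2) gives $s_{uv}\equiv e$, and (3) gives $s_{uvz}\equiv2e$. Any $I(O)$ gives $e_0\equiv-me$. Hence $W(\Gamma)$ has codimension at most one, and it is contained in $\ker\sigma$. □

For a node $w$, the graph $H(\Gamma-w)$ is induced by the vertices whose subscripts avoid $w$. Put

$$T_w=\{q_w\}\cup\{a_{wz}: z\text{ a neighbor of } w\}.$$

Let $\phi_w$ be the linear map that extends a homogeneous vector $y$ for $H(\Gamma-w)$ by the value $y_0$ on $T_w$ and 0 on the other new vertices. Fix $t$, and write $\mathcal K_r(\Gamma)$ for the cone over $N_+^r(K_t(G(\Gamma)))$.

**Lemma 3.4** *The map $\phi_w$ preserves $\sigma$, takes tight sets to tight sets, and takes $\mathcal K_r(\Gamma-w)$ into $\mathcal K_r(\Gamma)$.*

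**Proof:** The set $T_w$ is independent and has no neighbor in $H(\Gamma-w)$. Its weight $1+\deg w$ is the increase in $m$. This gives the first two assertions, and the third for $r=0$. Inductively, if $Y$ certifies a point for $\Gamma-w$, then $\phi_wY\phi_w^T$ certifies its image. □

### 3.3 Moving a unit of slack

Let $\Gamma$ be 2-connected. Choose an orientation $O$ and an arc $uv\in O$, and put

$$J=I(O)-a_{uv}.$$

Then $\sigma(\hat J)=1$, and both $J+a_{uv}$ and $J+a_{vu}$ are tight. For a vertex $i$, call a tight set *$i$-admissible* if it agrees with $J$ on whether it contains $i$. Let $W_i$ be the span of the vectors $\hat I$ of these sets.

The next lemma says that, whichever variable is fixed, the slack of $J$ can be moved into a copy of the construction with one node fewer.

**Lemma 3.5** *For every vertex $i$ there are a node $w$ and a vertex $i'$ of $H(\Gamma-w)$, of weight 1, such that*

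$$\phi_w(W(\Gamma-w))\subseteq W_i\qquad\text{and}\qquad -\hat J\equiv e_{i'}\pmod{W_i}.$$

**Proof:** If $i=a_{gh}\notin J$, take $w=h$. Otherwise let $w$ be the first node in the subscript of $i$. In every case $i$ lies outside $H(\Gamma-w)$, and $i\in T_w$ exactly when $i\in J$. Thus $\phi_w$ takes tight sets to $i$-admissible sets, which proves the inclusion.

For the congruence we may assume $w\ne u$, since $u$ and $v$ play symmetric roles in $J$.

*Case 1: $w\ne v$.* The set $J+a_{uv}$ is admissible, so take $i'=a_{uv}$.

*Case 2: $w=v$ and $i\ne a_{uv}$.* By the choice of $w$, the vertex $i$ is none of $p_u,q_u,s_{uv}$, and it is not an $a$-vertex of an edge at $u$. Reorient the edges at $u$ to make $u$ a sink, obtaining $O'$. Then $J+a_{uv}$, $I(O')$ and the three sets (2) for $O'$ are all admissible. Hence $-\hat J\equiv a_{uv}\equiv q_u$, and we take $i'=q_u$.

*Case 3: $w=v$ and $i=a_{uv}$.* A tight set is now admissible exactly when it omits $a_{uv}$. Let $z\ne u$ be a neighbor of $v$. We claim that

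$$-\hat J\equiv a_{vu}\equiv p_v\equiv a_{vz}\equiv a_{zv}\equiv q_z .$$

The five congruences come, in order, from the following tight sets, all of which omit $a_{uv}$:

- $J+a_{vu}$;
- the last two sets of (2), with sink $v$ and neighbor $u$;
- the two sets (3);
- the sets $I(O')$ for two orientations that contain $vu$ and differ only on $\{v,z\}$;
- $I(O')$ and the sets (2), with sink $z$ and neighbor $v$, where $vu\in O'$.

Take $i'=q_z$. □

**Proof of Theorem 3.1:** We show by induction on $r$ that $\mathcal K_r(\Gamma)$ contains a vector of negative slack. By Lemma 3.4, it suffices to do so for an induced subgraph of $\Gamma$.

For $r=0$, pass to a component of treewidth at least $t$. It has more than $t$ nodes. By Lemma 3.3, (1) defines a facet of the full-dimensional polytope $C(G(\Gamma))$. It has more than $t$ nonzero coefficients and is not a stable set inequality. A relative interior point of this facet is therefore interior to $K_t(G(\Gamma))$, so some nearby point of $K_t(G(\Gamma))$ violates (1).

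Let $r\ge1$. The treewidth is now at least two and is attained by a block, so we may assume that $\Gamma$ is 2-connected. Every $\Gamma-w$ is then connected and has treewidth at least $r-1+t$.

Fix $J$ as above. For a vertex $i$, take $w$ and $i'$ from Lemma 3.5. By induction, some $y\in\mathcal K_{r-1}(\Gamma-w)$ has $\sigma(y)=-1=\sigma(e_{i'})$. Lemma 3.3 gives $e_{i'}-y\in W(\Gamma-w)$. Applying $\phi_w$ and Lemmas 3.4 and 3.5, we obtain

$$-\hat J\in\mathcal K_{r-1}(\Gamma)+W_i\qquad\text{for every } i\in V. \tag{4}$$

Put $J'=J-q_u$, which has slack 2. For large $\lambda$, consider

$$Y=\lambda\sum_{I\text{ tight}}\hat I\hat I^T-3\hat J\hat J^T+\hat J'\hat J'^T.$$

This matrix is symmetric, with $\operatorname{diag}Y=Ye_0$ and $Y_{00}>0$.

To check semidefiniteness, let $d=\hat J'-2\hat J$. Then

$$\hat J'\hat J'^T-3\hat J\hat J^T=(\hat J+2d)(\hat J+2d)^T-3dd^T.$$

Since $\sigma(d)=0$, the vector $d$ lies in $W(\Gamma)$, which is the range of $\sum\hat I\hat I^T$. Hence $Y\succeq0$ for large $\lambda$.

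Now consider $Ye_i$ and $Y(e_0-e_i)$. One of them has no term in $\hat J$. It is a nonnegative combination of vectors of independent sets, so it lies in $\mathcal K_{r-1}(\Gamma)$. The other equals

$$\lambda\sum_{I\ i\text{-admissible}}\hat I-3\hat J,$$

possibly plus $\hat J'$. By (4), $-3\hat J$ is a vector of $\mathcal K_{r-1}(\Gamma)$ plus a linear combination of the $\hat I$ in this sum. For large $\lambda$ the combined coefficients of these $\hat I$ are nonnegative, so this vector also lies in $\mathcal K_{r-1}(\Gamma)$.

Thus $Ye_0\in\mathcal K_r(\Gamma)$, and $\sigma(Ye_0)=-3+2<0$. □

## 4 The cost of generating cutting planes

As in [3], up to sign, a *deepest cut* for $\bar x\notin R_S(K)$ is a valid inequality $\alpha x\le1$ for $R_S(K)$ that maximizes $\alpha\bar x$. In this section $G$ is given by its list of nonedges.

**Theorem 4.1** *Let $My=b$, $y\ge0$ be a system with integer data. Let $L$ be its number of rows and columns plus the total bit length of its nonzero entries. Consider either of the cases*

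*(a) $K=FC(G)$ and $|S|=2$;*

*(b) $K=SC(G)$ and $|S|=1$.*

*In time $L(\log L)^{O(1)}$ one can construct a graph $G$ with $O(L)$ vertices and nonedges, a stable set $S$ with $R_S(K)=C(G)$, and a point $\bar x\in QC(G)$, such that $\bar x\notin R_S(K)$ exactly when the system is feasible. When it is feasible, a solution is given by ratios of designated coefficients of any deepest cut.*

### 4.1 Representing a linear system

Call a $0,\pm1$ matrix $A$ *simple* if every row and column has one, two or three nonzeros, and every row contains a $+1$. Suppose $A$ has $p$ columns. A graph $G$, a point $x^*\in C(G)$ and *terminal* vertices $z_1,\dots,z_p$ *represent* $A$ if:

- the terminals are independent in $H$;
- $48x^*$ is a positive integer vector;
- the vectors $(\alpha_{z_1},\dots,\alpha_{z_p})$, over all valid inequalities $\alpha x\le\beta$ tight at $x^*$, are exactly the solutions of $A\xi=0$, $\xi\ge0$.

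**Proposition 4.2** *In each of the cases (a) and (b), every simple matrix has a representation with $O(p)$ vertices and nonedges and with $R_S(K)=C(G)$. It can be constructed with $O(p)$ operations.*

We prove this in Sections 4.2 and 4.3.

**Proof of Theorem 4.1:** Homogenize the system to $My-b\tau=0$ with $y,\tau\ge0$. In each row, compute the positive and negative parts by repeated doubling and addition, using new nonnegative unknowns, and equate the two totals. Replace each unknown by a chain of at least two equal copies, with a separate copy for each occurrence.

After dropping zero rows and negating rows where needed, we have a simple matrix $A$ with $O(L)$ columns. The original system is feasible exactly when $A\xi=0$, $\xi\ge0$ has a solution with $\xi_\tau>0$.

Take a representation of $A$ on $n$ vertices, and put

$$\bar x=x^*+\varepsilon e_{z_\tau},\qquad \varepsilon=2^{-n\lceil\log_2n\rceil}/48.$$

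A stable set containing $z_\tau$ contains no other terminal. Since column $\tau$ of $A$ is nonzero, its inequality is not tight at $x^*$, and so has slack at least $1/48$. Hence $\bar x\in QC(G)$.

By Cramer's rule, each facet of $C(G)$ has an integer description with $\|\alpha\|_\infty\le n^n$. Its slack at $x^*$ is zero or at least $1/48$. So $\bar x$ violates it exactly when it is tight at $x^*$ and $\alpha_{z_\tau}>0$. Such a facet gives a solution with $\xi_\tau>0$. Conversely, such a solution gives a valid inequality violated by $\bar x$.

Finally, since $\bar x>0$, every deepest cut is a convex combination of violated facet inequalities scaled to right-hand side 1. It is therefore tight at $x^*$, with $\alpha_{z_\tau}>0$. Dividing its terminal coefficients by $\alpha_{z_\tau}$ gives $y$. □

Both constructions below use two facts. First, since $C(G)$ is down-closed, a valid inequality tight at a positive point has $\alpha\ge0$. Second, an inequality valid on a face becomes valid for $C(G)$ after adding a large multiple of the inequalities that define the face. In our applications this changes no terminal coefficient.

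### 4.2 Cut generation for Procedure 2

Colors are taken modulo 3.

**Construction 2**

1. *Take a terminal $z_i$ for each column, and give the nonzero entries of that column distinct colors.*
2. *For an entry $\eta=\pm1$ of color $\kappa$ in column $i$, choose $h\in\{2,\dots,7\}$ such that $\kappa+h\eta\equiv0$ and $h$ is even exactly when $\eta=1$. Add a path $z_i=v_0,v_1,\dots,v_h$ on new vertices. Its edge $v_gv_{g+1}$ is a* block *of color $\kappa+g\eta$, with low side $\{v_g\}$ and high side $\{v_{g+1}\}$.*
3. *For each row, form a block of color 0. Its low side consists of the path ends of its positive entries, and its high side of those of its negative entries. Join the two sides completely.*

The graph so far is bipartite, according to the parity of the position on a path. Blocks of the same color are disjoint. Let $V_k$ be the union of the blocks of color $k$.

4. *Add vertices $j,\ell,f,f'$ and the triangles $j\ell f$ and $j\ell f'$. Join $j$ to the path vertices outside $V_1$, and $\ell$ to those outside $V_2$. Join $f$ to the even, and $f'$ to the odd, path vertices outside $V_0$.*

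Call the result $H$, and let $S=\{j,\ell\}$.

**Proof of Proposition 4.2(a):** The graph $H-S$ is bipartite, so $R_S(FC(G))=C(G)$.

For $g\ge1$, the vertex $v_g$ lies in no block of color $\kappa+(g+1)\eta$. Hence an edge inside $V_k$ either belongs to a block of color $k$ or is the first edge $v_0v_1$ of a path. In the latter case both ends lie on the low sides of their blocks of color $k$. The block of $v_0$ is a first edge and the block of $v_1$ is not.

Divide the blocks into two classes, first edges and all others. Put $D_0=\{f,f'\}$, $D_1=\{j\}$ and $D_2=\{\ell\}$. Choose $k$ and a class uniformly at random. Take $D_k$ and one side of each block of color $k$, using independent fair choices in the chosen class and the high side in the other class. By the preceding paragraph, every outcome is an independent set. Let $x^*$ be the mean incidence vector. Then $12x^*$ is positive and integral.

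A valid inequality tight at $x^*$ is tight at every outcome. Comparing outcomes that differ in one block shows that its two sides have equal $\alpha$-weight. Thus $\alpha$ is constant along each path, and the row blocks give $A\xi=0$ for $\xi_i=\alpha_{z_i}$.

Conversely, let $A\xi=0$ with $\xi\ge0$. Let $\alpha$ equal $\xi_i$ on the paths from $z_i$, and 0 on the four added vertices. The two sides of each block have equal weight. Let $\beta_k$ be the sum of these weights over the blocks of color $k$, counting one side per block.

An independent set meeting both triangles consists of some $D_k$ and a subset of $V_k$ that meets at most one side of each block of color $k$. Therefore

$$\alpha x\le\beta_0x_f+\beta_1x_j+\beta_2x_\ell$$

is valid on the face where both triangle inequalities are tight. This face contains $x^*$, where equality holds. Extending the inequality to $C(G)$ finishes the proof. □

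### 4.3 Cut generation for Procedure 1

**Construction 3**

1. *Take a vertex $d_\rho$ for each row $\rho$, a vertex $a_o$ for each nonzero entry $o$, and a vertex $b_o$ for each positive entry. Join two of these if they belong to the same row, or are $a$-vertices of the same column. Call this graph $\Lambda$.*
2. *For each column $i$, add $z_i$ adjacent to its $a$-vertices. For a negative entry $o$ in row $\rho$, add $f_o$ adjacent to $a_o,d_\rho$. For a positive entry, add $f_o$ adjacent to $a_o,b_o$, and $g_o$ adjacent to $b_o,d_\rho$.*
3. *Let $U_0$ consist of the $f_o$, and $U_1$ of the $z_i$ and $g_o$. Add $j$ adjacent to all of $U_0$. For each $u\in U_1$, add $u'$ adjacent to $u$ and $j$.*

Call the result $H$, and let $S=\{j\}$. For $u\in U_0\cup U_1$, let $Q_u$ be its set of neighbors in $\Lambda$. This set is complete.

**Proof of Proposition 4.2(b):** The graph $\Lambda$ is the line graph of a bipartite graph, so it is perfect. Its complete sets have size at most 7. The graph $H-j$ arises from it by successively adding vertices with complete neighborhoods, so it too is perfect. Since $QC$ and $C$ coincide for perfect graphs [5], the faces $x_j=0$ and $x_j=1$ of $QC(G)$ are integral. Thus $R_S(QC(G))=C(G)$.

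The maximal complete sets of $H$ are the row sets of $\Lambda$, the sets $Q_u+u$, and the edges at $j$ or at some $u'$. Each contains an edge lying in no other; for a row, take $a_od_\rho$ with $o$ positive. Hence $SC(G)=QC(G)$ for every choice of covering family.

Put $D_0=\{u':u\in U_1\}$ and $D_1=\{j\}$. For a vector $\theta$ on $\Lambda$ and $k\in\{0,1\}$, extend $\theta$ to $\psi_k(\theta)$ by $1-\theta(Q_u)$ on $u\in U_k$, by 1 on $D_k$, and by 0 elsewhere. These affine maps take independent sets to independent sets. The constant vector $\theta^\circ=1/8$ is interior to the convex hull of the independent sets of $\Lambda$. Let

$$x^*=\tfrac12\bigl(\psi_0(\theta^\circ)+\psi_1(\theta^\circ)\bigr).$$

Then $16x^*$ is positive and integral.

If a valid inequality is tight at $x^*$, both functions $\alpha\psi_k(\theta)$ attain their maximum at an interior point and so are constant. This means that

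$$\alpha_v=\sum_{u\in U_k:\ v\in Q_u}\alpha_u\qquad(v\in\Lambda,\ k=0,1). \tag{5}$$

At $a_o$ and $b_o$, these equations give $f_o$ and $g_o$ the coefficient $\xi_i=\alpha_{z_i}$ of their column. At $d_\rho$, they give row $\rho$ of $A\xi=0$.

Conversely, a solution $\xi\ge0$ extends to $\alpha\ge0$ satisfying (5), with $\alpha=0$ on $D_0\cup D_1$. Consider the face where $x_j+x_{u'}=1$ for all $u\in U_1$. An independent set on this face consists of some $D_k$ and a subset of $V(\Lambda)\cup U_k$. By (5), its weight is

$$\sum_{u\in U_k}\alpha_u\,x(Q_u+u)\le\alpha(U_k).$$

Therefore $\alpha x\le\alpha(U_0)(1-x_j)+\alpha(U_1)x_j$ is valid on this face and tight at $x^*$. It extends to $C(G)$ as before. □

## References

[1] Y. H. Au and L. Tunçel, Stable set polytopes with high lift-and-project ranks for the Lovász–Schrijver SDP operator, arXiv:2303.08971 (2023).

[2] Y. H. Au and L. Tunçel, Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator, arXiv:2501.07413 (2025).

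[3] E. Balas, S. Ceria, G. Cornuéjols and G. Pataki, Polyhedral methods for the maximum clique problem, Management Science Research Report 602, Carnegie Mellon University (1994).

[4] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen and T. Pitassi, Rank bounds and integrality gaps for cutting planes procedures, *Theory of Computing 2* (2006) 65–90.

[5] V. Chvátal, On certain polytopes associated with graphs, *Journal of Combinatorial Theory B 18* (1975) 138–154.

[6] M. Ding, R. Kyng and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, *Proceedings of ICALP* (2022).

[7] M. Giandomenico, A. N. Letchford, F. Rossi and S. Smriglio, An application of the Lovász–Schrijver $M(K,K)$ operator to the stable set problem, *Mathematical Programming 120* (2009) 381–401.

[8] M. Göös and T. Pitassi, Communication lower bounds via critical block sensitivity, *Proceedings of STOC* (2014).

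[9] M. Grohe and D. Marx, On tree width, bramble size, and expansion, *Journal of Combinatorial Theory B 99* (2009) 218–228.

[10] A. Itai, Two-commodity flow, *Journal of the ACM 25* (1978) 596–611.

[11] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming, *Mathematics of Operations Research 28* (2003) 470–496.

[12] L. Lipták and L. Tunçel, The stable set problem and the lift-and-project ranks of graphs, *Mathematical Programming 98* (2003) 319–353.

[13] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM Journal on Optimization 1* (1991) 166–190.

[14] D. Průša and T. Werner, Solving LP relaxations of some NP-hard problems is as hard as solving any linear program, *SIAM Journal on Optimization 29* (2019) 1745–1771.

[15] G. Schoenebeck, L. Trevisan and M. Tulsiani, A linear round lower bound for Lovász–Schrijver SDP relaxations of vertex cover, *Proceedings of the IEEE Conference on Computational Complexity* (2007).

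[16] T. Stephen and L. Tunçel, On a representation of the matching polytope via semidefinite liftings, *Mathematics of Operations Research 24* (1999) 1–7.
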